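# Higher-order convex approximations of risk-averse mixed-integer recourse models with smooth risk spectra and rational costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage mixed-integer recourse models in which the second-stage cost is evaluated by a law invariant coherent risk measure. Van Beesten, Romeijnders and Roodbergen proved that these models have a convex approximation with uniform error $O(\sigma^{-1})$, where $\sigma$ is the scale of the random right-hand side. We show that the attainable order improves with the smoothness of the risk spectrum. Besides the standard assumptions, we require that the cost vector and the technology matrix take finitely many values and that the costs are rational. We construct a new convex approximation whose error bound contains the first-order bound, up to its constant. If the density has integrable third derivatives, then the error is $o(\sigma^{-1})$ for absolutely continuous spectra, $O(\sigma^{-2})$ for continuous piecewise linear spectra, and $O(\sigma^{-3})$ for $C^3$ spectra. For every $\nu\in[1,3]$ we give a spectrum with error $O(\sigma^{-\nu})$ and a model in which no convex function has a better order. Further smoothness does not in general give an exponent above three, and with irrational costs no exponent above one holds in general.

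**Keywords** Stochastic programming · Mixed-integer recourse · Spectral risk measures · Convex approximations · Error bounds

## 1 Introduction

In a two-stage recourse model, a decision is made before some of the data are known and is corrected afterwards at a cost. The corrective actions are often indivisible, and the decision maker may care more about high costs than about average costs. This leads to risk-averse mixed-integer recourse (MIR) models. Their objective functions are usually non-convex, so it is natural to ask how closely a convex function can approximate them.

For risk-neutral models, error bounds in terms of the total variation of the right-hand side density are known for simple integer recourse [2] and for general MIR models [3–5]. They were extended to the conditional value-at-risk (CVaR) in [6]. Van Beesten, Romeijnders and Roodbergen [1, Theorem 1] treat all law invariant coherent risk measures. For the recourse function $Q$ and its $\alpha$-approximation $\tilde Q_\alpha$, they prove

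$$
\|Q-\tilde Q_\alpha\|_\infty\le C\,\sup_{\mu\in\mathcal M}\phi_\mu(1)\,\sum_{i=1}^m\mathbb E_{h_{-i}}\big[|\Delta|f_i(\cdot|h_{-i})\big]. \tag{1}
$$

Here the $\phi_\mu$ are the risk spectra that represent the risk measure, and $|\Delta|f_i(\cdot|h_{-i})$ is the total variation of a conditional density of the right-hand side $h$. If $h=\sigma h_0$, then (1) is of order $\sigma^{-1}$, whatever the shape of the spectra. The experiments in [1] show smaller errors for smoother spectra, and its authors ask whether more information about the risk measure gives tighter bounds.

Higher derivatives of the density have been used for risk-neutral simple integer recourse [7]. Recently, mixed derivatives have been used to bound expected residuals, up to a centering defect [8]. Both results concern expectations. We know of no bound of higher order than (1) for general risk-averse MIR models.

Our first contribution is such a bound. Suppose that the cost vector and the technology matrix take finitely many values and that the costs are rational. We construct a convex function $\hat Q$ with

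$$
0\le \hat Q-Q\le C\,\sup_{\mu\in\mathcal M}\,[\phi_\mu]_r\,V_r(f),\qquad r=1,2,3, \tag{2}
$$

where $[\phi]_r$ and $V_r(f)$ measure the total variation of the derivatives of order $r-1$ of the spectrum and of the density. For $r=1$ this gives a bound of the form (1). For $r=2$ and $r=3$ it is of order $\sigma^{-2}$ and $\sigma^{-3}$ whenever it is finite. Theorem 1 also gives the intermediate orders. For risk measures defined by order statistics, we remove the requirement that the technology matrix take finitely many values.

Our second contribution is the structural result behind (2). Under the same assumptions, spectral recourse functions satisfy an exchange inequality whose parameters depend neither on the spectrum nor on the distribution of $h$. Sign-compatible exchanges are classical in integer programming and discrete convexity [9, 10]. The closest results are those of Eisenbrand and Rothvoss [11] and Ligthart [12], by which integer value functions are convex extensible on the cosets of a lattice. The proof in [12] also uses exchanges. Our inequality compares points in different cosets, and it is preserved by the minimization that defines CVaR.

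Our third contribution is a set of lower bounds. For one family of spectra, every exponent $\nu\in[1,3]$ given by Theorem 1 is optimal among all convex approximations, already for simple integer recourse with a normal distribution. Infinitely smooth data do not in general give an exponent above three. The $\alpha$-approximation can remain of first order for such data, so a new approximation is needed. Finally, a single irrational cost coefficient can rule out every exponent above one.

Section 2 defines the model and the approximation. Section 3 proves the error bound, and Section 4 proves the lower bounds. Section 5 concludes.

## 2 Problem definition

Throughout, $\|\cdot\|$ is the $\ell_1$ norm of a vector, and $\Delta_uF(z):=F(z+u)-F(z)$. The value of a constant $C$ may change from line to line.

### 2.1 Risk-averse MIR model

The model is $\min_{x\in X}\{c^\top x+Q(x)\}$, where $X\subseteq\mathbb R^{n_1}$,

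$$
Q(x):=\rho\big(v_q(h-Tx)\big),\qquad v_q(b):=\min_{y\in Y}\{q^\top y\mid Wy=b\},\quad b\in\mathbb R^m,
$$

and $Y:=\mathbb Z_+^{n_2}\times\mathbb R_+^{\bar n_2}$. The data $q$, $T$ and $h$ are random. As in [1], $\rho$ is a real-valued, law invariant, coherent risk measure on $L_1$.

**Assumption 1**

- (a) $v_q(b)$ is finite for all $b\in\mathbb R^m$ and all possible values of $q$.
- (b) $W$ is an integer matrix.
- (c) $h$ has a pdf $f$ and a finite mean, and it is independent of $(q,T)$.
- (d) $(q,T)$ takes finitely many values $(q^s,T^s)$ with probabilities $\pi_s$, $s=1,\dots,S$, and each $q^s$ is rational.

Parts (a)–(c) are standard; see [1, 5]. Part (d) is not assumed in [1]. We return to it in Proposition 1 and Section 4.2.

We use two known results. First, under (a) and (b) there are constants $\gamma_1,\gamma_2$ such that $|v_q(b)-v_q(b')|\le\gamma_1\|b-b'\|+\gamma_2$ for all $b,b'$ [13]. We can therefore fix $\gamma$ such that

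$$
|v_{q^s}(b)-v_{q^s}(b')|\le\gamma\qquad\text{for all } s \text{ and all } b,b' \text{ with } \|b-b'\|\le4. \tag{3}
$$

Second, by the Kusuoka representation [14, 15], there is a set $\mathcal M$ of probability measures on $[0,1)$ such that

$$
\rho(Z)=\sup_{\mu\in\mathcal M}\int \mathrm{CVaR}_\beta(Z)\,d\mu(\beta)=\sup_{\mu\in\mathcal M}\int_0^1\phi_\mu(p)F_Z^{-1}(p)\,dp .
$$

Here $F_Z^{-1}$ is the left-continuous quantile function, $\mathrm{CVaR}_\beta(Z):=\inf_t\{t+\mathbb E[(Z-t)^+]/(1-\beta)\}$, and $\phi_\mu(p):=\int_{[0,p]}(1-\beta)^{-1}d\mu(\beta)$. Each *risk spectrum* $\phi_\mu$ is non-negative and non-decreasing, has integral one, and is bounded because $\rho$ is finite on $L_1$. The risk measure is *spectral* if $\mathcal M$ is a singleton.

We give each scenario its own tender variable. Let $n:=mS$ and $z=(z^1,\dots,z^S)\in\mathbb R^n$, and let $Z(z)$ be the random variable that equals $v_{q^s}(h-z^s)$ in scenario $s$. Denote its $p$-quantile by $t_p(z)$. Its cdf is

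$$
P_t(z):=\sum_{s=1}^S\pi_s\int \mathbf 1\{v_{q^s}(b)\le t\}\,f(b+z^s)\,db. \tag{4}
$$

For any bounded measurable $\psi$ on $(0,1)$, define

$$
R_\psi(z):=\int_0^1\psi(p)\,t_p(z)\,dp .
$$

Writing $R_\mu:=R_{\phi_\mu}$ and $\bar Tx:=(T^1x,\dots,T^Sx)$, we have $Q(x)=\sup_{\mu\in\mathcal M}R_\mu(\bar Tx)$.

Let $\Psi(p):=\int_0^p\psi$. Since $t_p(z)\le t$ if and only if $p\le P_t(z)$, Fubini's theorem gives

$$
R_\psi(z')-R_\psi(z)=\int_{\mathbb R}\big(\Psi(P_t(z))-\Psi(P_t(z'))\big)\,dt. \tag{5}
$$

By (4), each $P_t$ is continuous. For $\|z'-z\|\le4$, the integrand in (5) is dominated by the integrable function $\sup|\psi|\,(P_{t+\gamma}(z)-P_{t-\gamma}(z))$. Hence $R_\psi$ is continuous.

### 2.2 Convex approximation

For vectors $u$ and $w$, write $u\sqsubseteq w$ if every $u_i$ lies in the closed interval with endpoints $0$ and $w_i$. This relation is transitive.

**Definition 1** Let $A$ be an integer matrix with $k$ columns and let $N$ be a positive integer. The class $\mathcal E(A,N)$ consists of the functions $F:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ that satisfy the *exchange inequality*

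$$
F(z+d)+F(z'-d)\le F(z)+F(z') \tag{6}
$$

for all $z,z'\in\mathbb R^k$ and all $d\in N\mathbb Z^k$ with $NAd\sqsubseteq A(z'-z)$.

This class contains the affine functions. It is closed under translations of the argument, non-negative combinations and expectations. Adding rows to $A$ can only enlarge it. The next lemma handles partial minimization, in the manner of Fourier–Motzkin elimination.

**Lemma 1** *For every pair $(A,N)$ with $k+1$ columns there is a pair $(A',N')$ with the following property. If $F\in\mathcal E(A,N)$ and $F'(z):=\inf_{y\in\mathbb R}F(z,y)>-\infty$ for all $z\in\mathbb R^k$, then $F'\in\mathcal E(A',N')$.*

**Proof** Write the rows of $A$ as $(a_i^\top,\lambda_i)$ and let $I:=\{i\mid\lambda_i\ne0\}$. For $i\in I$ put $g_i:=-a_i/\lambda_i$, so that row $i$ is the linear form $\lambda_i(y-g_i^\top z)$. Let $D:=\prod_{i\in I}|\lambda_i|$ and $N':=2ND$. Let $A'$ have the rows $a_i^\top$ for $i\notin I$ and $D(g_j-g_i)^\top$ for $i,j\in I$.

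Let $u:=z'-z$, and let $d\in N'\mathbb Z^k$ satisfy $N'A'd\sqsubseteq A'u$. Take any $y,y'\in\mathbb R$ and put $\eta:=y'-y$. If $I$ is empty, set $\delta:=0$. Otherwise choose $j\in I$ that minimizes $|\eta-g_j^\top u|$, and set $\delta:=g_j^\top d\in N\mathbb Z$. For $i\in I$, the number $\eta$ is at least as close to $g_j^\top u$ as to $g_i^\top u$. Therefore

$$
N(\delta-g_i^\top d)=N(g_j-g_i)^\top d\ \sqsubseteq\ \tfrac12(g_j-g_i)^\top u\ \sqsubseteq\ \eta-g_i^\top u .
$$

For $i\notin I$ we have $Na_i^\top d\sqsubseteq a_i^\top u$. So (6) applies to the step $(d,\delta)$, and

$$
F'(z+d)+F'(z'-d)\le F(z+d,y+\delta)+F(z'-d,y'-\delta)\le F(z,y)+F(z',y').
$$

Now take the infimum over $y$ and $y'$. □

**Lemma 2** *There is a pair $(A,N)$, depending only on $W$, $Y$ and $q^1,\dots,q^S$, such that $R_\mu\in\mathcal E(A,N)$ for every bounded risk spectrum $\phi_\mu$. This remains true if $h$ has no density.*

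**Proof** Fix $s$ and $b\in\mathbb R^m$. Let $F(z,t,y,w):=w$ if

$$
y\in Y,\qquad Wy+z^s=b,\qquad w\ge0,\qquad w+t-(q^s)^\top y\ge0,
$$

and let $F:=+\infty$ otherwise. Let the rows of $A_0$ be the linear forms $y_j$, $(Wy+z^s)_i$, $w$ and $w+t-(q^s)^\top y$, for all $i$, $j$ and $s$, scaled to have integer coefficients. This is where rationality of the costs is used.

Consider two points at which $F$ is finite, and a step that is admissible in Definition 1 for $(A_0,1)$. At both new points, each of these linear forms lies between its values at the two old points. Integrality is preserved because the step is integer. Hence $F$ is finite at the new points, and (6) holds with equality. Thus $F\in\mathcal E(A_0,1)$.

Eliminate $w$ and the components of $y$ by Lemma 1. It follows that $(z,t)\mapsto(v_{q^s}(b-z^s)-t)^+$ lies in a class $\mathcal E(A_1,N_1)$ that does not depend on $s$ or $b$. The same class then contains $(z,t)\mapsto t+\mathbb E[(Z(z)-t)^+]/(1-\beta)$. Eliminating $t$ shows that the functions $\mathrm{CVaR}_\beta(Z(\cdot))$, $\beta\in[0,1)$, all lie in one class $\mathcal E(A,N)$. Integration with respect to $\mu$ completes the proof. □

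Fix such a pair, and add the rows of the identity matrix to $A$. Prescribing a weak sign for every component of $Au$ defines a pointed rational cone, and these finitely many cones cover $\mathbb R^n$. Let $\mathcal D\subset N\mathbb Z^n$ consist of one generator of each extreme ray of these cones. By Carathéodory's theorem, every $u\in\mathbb R^n$ can be written as

$$
u=\sum_{i=1}^k c_id_i,\qquad k\le n,\quad c_i\ge0,\quad d_1,\dots,d_k\in\mathcal D\text{ in one cone}. \tag{7}
$$

In this representation, $c_iAd_i\sqsubseteq Au$ for every $i$.

Let $\zeta:=\sum_{d\in\mathcal D}U_d\,d$, where the $U_d$ are independent and uniform on $[-\frac12,\frac12]$. The density of $\zeta$ is a box spline [16]. Put $\zeta_d:=\zeta-(U_d+\frac12)d$. For continuous $F:\mathbb R^n\to\mathbb R$, define the slope $\ell_F(z):=\nabla_z\,\mathbb E[F(z+\zeta)]$. Integrating over $U_d$ first gives the derivative in a direction $d\in\mathcal D$:

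$$
\ell_F(z)^\top d=\mathbb E\big[F(z+\zeta_d+d)-F(z+\zeta_d)\big]. \tag{8}
$$

The right-hand side is continuous in $z$, and $\mathcal D$ spans $\mathbb R^n$, so the gradient exists.

**Definition 2** The *cut approximation* of $Q$ is

$$
\hat Q(x):=\sup_{\mu\in\mathcal M}\ \sup_{x'\in\mathbb R^{n_1}}\Big\{R_\mu(\bar Tx')+\ell_{R_\mu}(\bar Tx')^\top\bar T(x-x')\Big\}.
$$

As a supremum of affine functions, $\hat Q$ is convex. Choosing $x'=x$ shows that $\hat Q\ge Q$. Each cut combines an exact function value with an averaged slope.

## 3 Asymptotic error bound

We first define the quantities that appear in the bound.

**Definition 3** Let $V_0(f):=1$. For $r\ge1$, let

$$
V_r(f):=\sum_{i_1,\dots,i_r=1}^m\int|\partial_{i_1}\cdots\partial_{i_r}f| .
$$

Each term is the total variation norm of a distributional derivative, and equals $+\infty$ if that derivative is not a finite measure.

By Fubini's theorem, $V_1(f)$ is at most the sum in (1). If $h=\sigma h_0$ and $h_0$ has pdf $f_0$, then $V_r(f)=\sigma^{-r}V_r(f_0)$. We use two standard inequalities, valid for $\|u_i\|\le1$ and $0\le j\le r\le3$ with $r\ge1$:

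$$
\int|\Delta_{u_1}\cdots\Delta_{u_j}f|\le V_j(f),\qquad V_j(f)\le C\,V_r(f)^{j/r}, \tag{9}
$$

where $C$ depends only on $m$. By mollification, it suffices to check them when $f$ is smooth with integrable derivatives. The first follows by writing differences as integrals of derivatives. The second is the Landau–Kolmogorov inequality: Taylor's formula gives $V_j\le 2mV_{j-1}/t+tV_{j+1}/2$ for all $t>0$, so $V_j^2\le4mV_{j-1}V_{j+1}$ and the sequence $(4m)^{j^2/2}V_j$ is log-convex.

**Definition 4** For bounded measurable $\psi$ on $(0,1)$, let $[\psi]_0:=\int_0^1|\psi|$. For $r\ge1$, let

$$
[\psi]_r:=\sum_{j=0}^{r-1}\sup|\psi^{(j)}|+|\Delta|\psi^{(r-1)}
$$

if $\psi$ is an $(r-1)$-fold primitive of a right-continuous function $\psi^{(r-1)}$ with finite total variation $|\Delta|\psi^{(r-1)}$. Otherwise let $[\psi]_r:=+\infty$. With the convention $0\cdot\infty=0$, define

$$
K(\phi,f):=\inf\Big\{\sum_{r=0}^3[\psi_r]_r\,V_r(f)\ \Big|\ \phi=\psi_0+\psi_1+\psi_2+\psi_3\Big\}.
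$$

This is a $K$-functional in the sense of approximation theory [17]. The pieces $\psi_r$ need not be risk spectra.

The proof of the bound has two parts, which are linked by the modulus of smoothness

$$
\omega_k(F):=\sup\big\{|\Delta_{u_1}\cdots\Delta_{u_k}F(z)|\ \big|\ z\in\mathbb R^n,\ \|u_1\|,\dots,\|u_k\|\le1\big\}.
$$

Note that $\omega_k$ is subadditive and that $\omega_{k+1}\le2\omega_k$. The first part shows that the exchange inequality makes every cut valid up to a fourth difference.

**Lemma 3** *There is a constant $C$, depending only on $A$, $N$ and $\mathcal D$, such that every real-valued continuous $F\in\mathcal E(A,N)$ satisfies*

$$
F(z+u)\ge F(z)+\ell_F(z)^\top u-C\,\omega_4(F),\qquad z,u\in\mathbb R^n.
$$

**Proof** We may assume that $\omega_4(F)<\infty$. Put $B(u):=F(z+u)-F(z)-\ell_F(z)^\top u$. Let $a:=\max_{i,j}|A_{ij}|$ and $L:=\sum_{d\in\mathcal D}\|d\|$, so that $\|\zeta\|,\|\zeta_d\|\le L$. For $d\in\mathcal D$, the non-zero entries of $Ad$ have absolute value at least one. Hence

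$$
\lambda Ad\sqsubseteq Au\ \text{ and }\ \lambda\ge N+a\|w\|\quad\Longrightarrow\quad NAd\sqsubseteq A(u+w). \tag{10}
$$

*Step 1: reduction to bounded $u$.* Write $u$ as in (7). Suppose that $c_i\ge N+aL$ for some $i$, and put $d:=d_i$. By (10), inequality (6) applies to the points $z+\zeta_d$ and $z+u$, so

$$
F(z+\zeta_d+d)-F(z+\zeta_d)\le F(z+u)-F(z+u-d).
$$

Taking expectations and using (8) gives $B(u-d)\le B(u)$. Replacing $u$ by $u-d$ lowers $c_i$ by one. After finitely many such steps, all coefficients are below $N+aL$. It therefore suffices to treat this case, in which $\|u\|\le C$.

*Step 2: a smooth comparison function.* We use Steklov averages, as in [17]. Let $MF(z)$ be the average of $F$ over $z+[0,1/n]^n$, and let $G:=F-(I-M^4)^4F$. Since $M-I$ is an average of operators $\Delta_w$ with $\|w\|\le1$, and $I-M^4=(I-M)(I+M+M^2+M^3)$, we have $|F-G|\le4^4\omega_4(F)$.

A partial derivative of $MF$ is $n$ times an average of differences of $F$ with step length $1/n$. So $M^4F$ is of class $C^4$, with fourth partial derivatives bounded by $n^4\omega_4(F)$. Moreover, $G=(4I-6M^4+4M^8-M^{12})M^4F$. With $\varepsilon:=256n^4\omega_4(F)$, we conclude that $|F-G|\le\varepsilon$ and that all fourth partial derivatives of $G$ are bounded by $\varepsilon$.

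*Step 3: second derivatives.* Let $H:=\nabla^2G$. Suppose that $d\in\mathcal D$ and $NAd\sqsubseteq Aw$. Then also $NAd\sqsubseteq A(d+w)$, so at every point $y$, inequality (6) gives

$$
F\big(y+\tfrac{d+w}2\big)+F\big(y-\tfrac{d+w}2\big)-F\big(y+\tfrac{d-w}2\big)-F\big(y-\tfrac{d-w}2\big)\ge0 .
$$

Replace $F$ by $G$ and expand around $y$. The terms of orders zero, one and three cancel, leaving $d^\top H(y)w\ge-C\varepsilon(1+\|w\|^4)$. We need this only for

$$
w=Nd,\qquad w=Nd+2nNd',\qquad w=(N+a)d\pm e_j,
$$

where $d'\in\mathcal D$ lies in a common cone with $d$, and $e_j$ is a coordinate vector. All these vectors are admissible, the last ones by (10). As there are finitely many of them, one constant $C_0$ satisfies

$$
d^\top H(y)w\ge-C_0\varepsilon\qquad\text{for all } y \text{ and all these pairs } (d,w). \tag{11}
$$

Put $\kappa_d:=d^\top H(z)d+(C_0+1)\varepsilon$. The first choice of $w$ gives $\kappa_d\ge\varepsilon$. The second gives $d^\top H(z)d'\ge-\kappa_d/(2n)-C\varepsilon$. Exchanging the roles of $d$ and $d'$ and using the better of the two bounds, we obtain

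$$
d^\top H(z)d'\ge-\frac{\sqrt{\kappa_d\kappa_{d'}}}{2n}-C\varepsilon .
$$

Let $\Theta:=(\sum_ic_i^2\kappa_{d_i})^{1/2}$. The sum has at most $n$ terms, so the Cauchy–Schwarz inequality yields

$$
u^\top H(z)u\ge\Theta^2-\frac1{2n}\Big(\sum_ic_i\sqrt{\kappa_{d_i}}\Big)^2-C\varepsilon\ge\tfrac12\Theta^2-C\varepsilon. \tag{12}
$$

*Step 4: third derivatives.* Fix $d$ and $j$. By (11), the functions

$$
\chi_\pm(y):=d^\top H(y)\big((N+a)d\pm e_j\big)+C_0\varepsilon
$$

are non-negative on $\mathbb R^n$. Their second derivatives are bounded by $C\varepsilon$, and $\chi_+(z)+\chi_-(z)\le C\kappa_d$. For all real $t$,

$$
0\le\chi_\pm(z+te_l)\le\chi_\pm(z)+t\,\partial_l\chi_\pm(z)+C\varepsilon t^2 .
$$

The discriminant of the right-hand side is non-positive, so $|\partial_l\chi_\pm(z)|\le C\sqrt{\varepsilon\kappa_d}$. This is Glaeser's inequality [18]. Write $\partial_d:=d^\top\nabla$. Since $\chi_+-\chi_-=2\partial_j\partial_dG$, summation over (7) gives

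$$
|\partial_l\partial_j\partial_uG(z)|\le C\sqrt\varepsilon\,\Theta\qquad\text{for all } j,l. \tag{13}
$$

*Step 5: conclusion.* By (7) and (8), $|(\ell_F(z)-\ell_G(z))^\top u|\le C\varepsilon$. We have $\ell_G(z)^\top u=\mathbb E[\partial_uG(z+\zeta)]$ and $\mathbb E[\zeta]=0$. Taylor's formula and (13) therefore give

$$
|\ell_G(z)^\top u-\partial_uG(z)|\le C\sqrt\varepsilon\,\Theta+C\varepsilon .
$$

Taylor's formula, (12) and (13) also give

$$
G(z+u)-G(z)-\partial_uG(z)\ge\tfrac14\Theta^2-C\sqrt\varepsilon\,\Theta-C\varepsilon .
$$

Thus $B(u)\ge\frac14\Theta^2-C\sqrt\varepsilon\,\Theta-C\varepsilon$. Minimizing over $\Theta$ yields $B(u)\ge-C\varepsilon$. □

The second part bounds the differences of $R_\psi$. The quantiles $t_p(z)$ may jump as $z$ varies, so we work with the cdf through (5).

**Lemma 4** *For $r=0,1,2,3$, we have $\omega_{r+1}(R_\psi)\le C\gamma\,[\psi]_r\,V_r(f)$, where $C$ depends only on $m$.*

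**Proof** By (3), $|t_p(z)-t_p(z')|\le\gamma$ whenever $\|z-z'\|\le4$. This proves the case $r=0$.

Let $r\ge1$, assume that the right-hand side is finite, and put $\tau:=V_r(f)^{1/r}$. For steps of norm at most one, (4) and (9) give

$$
|\Delta_{u_1}\cdots\Delta_{u_j}P_t(z)|\le C\tau^j,\qquad 1\le j\le r. \tag{14}
$$

Alternatively, a change of variables in (4) moves the first difference to the indicator function. Since

$$
\int_{\mathbb R}\big|\mathbf 1\{v_{q^s}(b-u_1^s)\le t\}-\mathbf 1\{v_{q^s}(b)\le t\}\big|\,dt\le\gamma
$$

by (3), applying (9) to the remaining differences gives

$$
\int_{\mathbb R}|\Delta_{u_1}\cdots\Delta_{u_j}P_t(z)|\,dt\le C\gamma\,\tau^{j-1},\qquad 1\le j\le r+1. \tag{15}
$$

Fix $z$ and $D:=\Delta_{u_1}\cdots\Delta_{u_{r+1}}$. By (5), it suffices to bound $\int|D(\Psi\circ P_t)(z)|\,dt$. This difference involves only the *vertices* $z+\sum_{i\in I}u_i$, $I\subseteq\{1,\dots,r+1\}$. Let $p_t^-$ and $p_t^+$ be the smallest and largest values of $P_t$ at the vertices. By (14), $p_t^+-p_t^-\le C\tau$. Values of $t$ with $p_t^-=p_t^+$ contribute nothing.

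For the other values of $t$, expand $\Psi$ at $p_t^-$, using right derivatives:

$$
\Psi(p)=\Psi(p_t^-)+\sum_{j=1}^ra_{j,t}\,(p-p_t^-)^j+E_t(p),\qquad |a_{j,t}|\le[\psi]_r .
$$

Let $\lambda$ be the variation measure of $\psi^{(r-1)}$ on $(0,1)$. The integral form of the remainder gives

$$
|E_t(p)|\le C\tau^r\,\lambda\big((p_t^-,p_t^+)\big),\qquad p\in[p_t^-,p_t^+].
$$

If $p_t^-<p<p_t^+$, then $t$ lies between the smallest and largest $p$-quantile at the vertices. For fixed $p$, these values of $t$ lie in an interval of length at most $\gamma$. By Tonelli's theorem,

$$
\int_{\mathbb R}\lambda\big((p_t^-,p_t^+)\big)\,dt\le\gamma\,\lambda((0,1))\le\gamma\,[\psi]_r .
$$

So the remainder contributes at most $C\gamma[\psi]_r\tau^r$.

For the polynomial terms, treat $p_t^-$ as a constant and apply the rule

$$
\Delta_u(F_1F_2)(z)=\Delta_uF_1(z)\,F_2(z+u)+F_1(z)\,\Delta_uF_2(z).
$$

It expresses $D(P_t-p_t^-)^j$ as a sum of $j^{r+1}$ products of $j$ factors. Each factor is a difference of some order $k_i\ge0$ of $P_t-p_t^-$, evaluated at a vertex, and $\sum_ik_i=r+1$. In each product, choose one factor of positive order and integrate it by (15). The other factors have order at most $r$. Bound them by (14), or by one if their order is zero. The integral of the absolute value of each product is then at most $C\gamma\tau^r$, which completes the proof. □

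We can now prove the main result.

**Theorem 1** *Let Assumption 1 hold, and let $\rho$ be a law invariant coherent risk measure with Kusuoka set $\mathcal M$. There is a constant $C$, depending only on $W$, $Y$ and $q^1,\dots,q^S$, such that the cut approximation satisfies*

$$
0\le\hat Q(x)-Q(x)\le C\,\sup_{\mu\in\mathcal M}K(\phi_\mu,f),\qquad x\in\mathbb R^{n_1}.
$$

*In particular, (2) holds.*

**Proof** Let $\mu\in\mathcal M$ and $\phi_\mu=\psi_0+\dots+\psi_3$. Since $R_\psi$ is linear in $\psi$, Lemma 4 gives

$$
\omega_4(R_\mu)\le\sum_{r=0}^3 2^{3-r}\omega_{r+1}(R_{\psi_r})\le C\sum_{r=0}^3[\psi_r]_r\,V_r(f).
$$

Hence $\omega_4(R_\mu)\le CK(\phi_\mu,f)$. The function $R_\mu$ is continuous and, by Lemma 2, lies in $\mathcal E(A,N)$. By Lemma 3, every cut in Definition 2 that belongs to $\mu$ has value at most $R_\mu(\bar Tx)+CK(\phi_\mu,f)$ at $x$. Taking suprema proves the bound. To obtain (2), take $\psi_r=\phi_\mu$ and set the other pieces to zero. □

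Since $[\phi_\mu]_1\le2\phi_\mu(1)$, the bound of Theorem 1 is at most a constant multiple of the right-hand side of (1). The error is one-sided, so the same bound applies to the optimality gap of any minimizer of $c^\top x+\hat Q(x)$ over $X$. The next result shows what smoothness of the spectrum adds.

**Corollary 1** *Let Assumption 1 hold with $h=\sigma h_0$, where the pdf $f_0$ of $h_0$ satisfies $V_3(f_0)<\infty$. Let $\rho$ be spectral with spectrum $\phi$. As $\sigma\to\infty$, the error $\|Q-\hat Q\|_\infty$ is*

- (i) *$o(\sigma^{-1})$ if $\phi$ is absolutely continuous;*
- (ii) *$O(\sigma^{-2})$ if $\phi$ is continuous and piecewise linear with finitely many pieces;*
- (iii) *$O(\sigma^{-3})$ if $\phi\in C^3[0,1]$;*
- (iv) *$O(\sigma^{-\nu})$ if, for some $\beta\in(0,1)$ and $\nu\in[1,3]$,*

$$
\phi(p)=\nu(1-\beta)^{-\nu}(p-\beta)^{\nu-1}\,\mathbf 1\{p\ge\beta\}. \tag{16}
$$

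**Proof** By (9), $V_r(f)=O(\sigma^{-r})$ for $r\le3$. Parts (ii) and (iii), and part (iv) for $\nu=3$, follow from (2).

For (i), let $\eta>0$. Polynomials are dense in $L_1(0,1)$, so approximating $\phi'$ gives a polynomial $\psi$ with $[\phi-\psi]_1\le\eta$. Taking $\psi_1=\phi-\psi$ and $\psi_2=\psi$ yields $\limsup_{\sigma\to\infty}\sigma K(\phi,f)\le\eta V_1(f_0)$.

For (iv) with $\nu<3$, take a smooth function $\chi$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. Put $\psi_3(p):=\phi(p)\chi(\sigma(p-\beta))$ and $\psi_0:=\phi-\psi_3$. Then $[\psi_0]_0=O(\sigma^{-\nu})$. For $j\le3$,

$$
|\psi_3^{(j)}(p)|\le C(p-\beta)^{\nu-1-j}\,\mathbf 1\{p\ge\beta+1/\sigma\}.
$$

Hence $[\psi_3]_3=O(\sigma^{3-\nu})$ and $K(\phi,f)=O(\sigma^{-\nu})$. □

**Example 1** Let $h_0$ have a normal density. For CVaR, which is (16) with $\nu=1$, the bound has order $\sigma^{-1}$. Replacing the jump of its spectrum by a linear ramp, as in the smoothed CVaR of [1, Sect. 7.2], gives order $\sigma^{-2}$. The spectrum $\phi(p)=2p$ of [1, Sect. 7.1] gives order $\sigma^{-3}$. By (2), so does the maximum of finitely many spectral risk measures with $C^3$ spectra, which is usually not spectral. In all these cases, (1) has order $\sigma^{-1}$.

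For a class of spectral risk measures that includes $\phi(p)=2p$, finite support of $T$ is not needed. Let $Z_{(1)}\le\dots\le Z_{(k)}$ be the order statistics of $k$ independent copies of $Z$.

**Proposition 1** *Let Assumption 1(a)–(c) hold, let $q$ take finitely many rational values, and let $T$ have integrable entries. Suppose that $\rho(Z)=\mathbb E[\sum_iw_iZ_{(i)}]$, where $0\le w_1\le\dots\le w_k$ and $\sum_iw_i=1$. Then some convex function is within $CV_r(f)$ of $Q$, uniformly on $\mathbb R^{n_1}$, for $r=1,2,3$. The constant depends only on $W$, $Y$, $k$ and the support of $q$.*

**Proof** Fix a tuple $\bar q=(q^1,\dots,q^k)$ of possible cost vectors. For $z\in\mathbb R^{mk}$, let $F^\circ(z)$ be the sum of the sorted numbers $v_{q^i}(-z^i)$, weighted by $w_1,\dots,w_k$. This is $R_\mu(z)$ for $k$ equally likely scenarios, $h=0$, and the step spectrum with values $kw_1,\dots,kw_k$. By Lemma 2, $F^\circ\in\mathcal E(A,N)$ for a suitable pair $(A,N)$. Also, $\omega_1(F^\circ)\le\gamma$.

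Let $\bar f$ be the joint density of $k$ independent copies of $h$, and let $F_{\bar q}:=F^\circ*\bar f\in\mathcal E(A,N)$. This convolution is continuous, because $F^\circ$ grows at most linearly and $\bar f$ has a finite mean. By (9) and the product form of $\bar f$,

$$
\omega_{r+1}(F_{\bar q})\le\gamma V_r(\bar f)\le CV_r(f).
$$

By Lemma 3, the supremum $\hat F_{\bar q}$ of the cuts of $F_{\bar q}$ is convex and within $CV_r(f)$ of $F_{\bar q}$. Finally, $Q(x)=\mathbb E[F_{\bar q}(T^1x,\dots,T^kx)]$, where the $(q^i,T^i)$ are now independent copies of $(q,T)$. Replacing $F_{\bar q}$ by $\hat F_{\bar q}$ gives the required function. □

## 4 Lower bounds for special cases

Let $\operatorname{dist}(Q)$ be the infimum of $\|Q-\tilde Q\|_\infty$ over all convex functions $\tilde Q$. A lower bound on this quantity applies to every convex approximation.

### 4.1 Simple integer recourse

Take $W=[1\ \ {-1}]$, $q=(1,0)$, $T=[1]$ and $Y=\mathbb Z_+\times\mathbb R_+$, so that $Q(x)=\rho(\lceil h-x\rceil^+)$. The $\alpha$-approximation of [1] is then $\tilde Q_\alpha(x)=\rho\big((\lceil h-\alpha\rceil+\alpha-x)^+\big)$.

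**Theorem 2** *In this model, let $h=\sigma h_0$ and let $\rho$ be spectral with spectrum $\phi$. In each of the following cases, there is a constant $c>0$ such that the inequality holds for all large $\sigma$.*

- (i) *If $h_0$ is standard normal and $\phi$ is given by (16), then $\operatorname{dist}(Q)\ge c\,\sigma^{-\nu}$.*
- (ii) *If $h_0$ has pdf $t^2e^{-t^2/2}/\sqrt{2\pi}$, $\phi\in C^\infty[0,1]$ and $\phi(\frac12)>0$, then $\operatorname{dist}(Q)\ge c\,\sigma^{-3}$.*
- (iii) *If $h_0$ is standard normal and $\phi\in C^\infty[0,1]$, then $\|Q-\tilde Q_\alpha\|_\infty\ge c\,\sigma^{-1}$ for every $\alpha$.*

**Proof** Let $F_0$ and $f_0$ be the cdf and pdf of $h_0$, and put $g:=\phi(F_0)f_0$ and $g_\sigma(t):=\sigma^{-1}g(t/\sigma)$. Both second-stage costs are non-decreasing in $h$. As in [1, Sect. 4.2], $Q$ and $\tilde Q_\alpha$ are therefore their expectations under the pdf $g_\sigma$.

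(i) As the integer $j$ tends to infinity, $Q(x-j)+x-j$ converges to the 1-periodic function

$$
\Pi(x):=\int(\lceil t-x\rceil+x)\,g_\sigma(t)\,dt=\int(t+\{x-t\})\,g_\sigma(t)\,dt,
$$

where $\{\cdot\}$ is the fractional part. Suppose that a convex function is within $\delta$ of $Q$. A convex function on an interval attains its maximum at an endpoint, so passing to the limit gives $\Pi(x)\le\Pi(x')+2\delta$ whenever $x'\le x\le x'+1$. Hence $\Pi$ is within $\delta$ of a constant. Writing $\hat g(\omega):=\int g(t)e^{-i\omega t}dt$, we obtain

$$
\delta\ge\Big|\int_0^1\Pi(x)e^{-2\pi ix}dx\Big|=\frac{|\hat g(2\pi\sigma)|}{2\pi}.
$$

It remains to apply the classical endpoint expansion of Fourier integrals [19]. Let $t_0:=F_0^{-1}(\beta)$. The function $g$ vanishes to the left of $t_0$. For $y>0$ we have $g(t_0+y)=y^{\nu-1}e^{-y}w(y)$, where $w$ is smooth on $[0,\infty)$ and $w(0)>0$.

Replace $w$ by its cubic Taylor polynomial $\sum_{j\le3}a_jy^j$ at zero. The resulting error in $g$, extended by zero to $y\le0$, has four integrable weak derivatives. Thus, as $\omega\to\infty$,

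$$
e^{i\omega t_0}\hat g(\omega)=\sum_{j=0}^3a_j\Gamma(\nu+j)(1+i\omega)^{-\nu-j}+O(\omega^{-4}).
$$

Since $\nu\le3$, it follows that $|\hat g(\omega)|\sim w(0)\Gamma(\nu)\omega^{-\nu}$. This proves (i).

In the other two cases, $g$ is a Schwartz function and $Q(x)=\sum_{j\ge0}\int_{x+j}^\infty g_\sigma$. The expression

$$
\varphi(\tfrac12)-\int_0^1\varphi+\tfrac1{24}\big(\varphi'(1)-\varphi'(0)\big)
$$

vanishes for quadratic polynomials, so its absolute value is at most $C\int_0^1|\varphi'''|$. Apply this to $\varphi=g_\sigma'(y+j+\cdot)$ and sum over $j\ge0$. Uniformly in $y$, this gives

$$
Q''(y+\tfrac12)=-\sum_{j\ge0}g_\sigma'(y+j+\tfrac12)=g_\sigma(y)-\tfrac1{24}g_\sigma''(y)+O(\sigma^{-4}). \tag{17}
$$

(ii) Here $g(0)=g'(0)=0$ and $g''(0)>0$. For $|y|\le\frac14$, (17) yields

$$
Q''(y+\tfrac12)=\frac{g''(0)}{\sigma^3}\Big(\frac{y^2}2-\frac1{24}\Big)+O(\sigma^{-4})\le-\frac{g''(0)}{96\,\sigma^3}+O(\sigma^{-4}).
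$$

So $Q(\frac12)-\frac12Q(\frac14)-\frac12Q(\frac34)$ is at least a positive multiple of $\sigma^{-3}$ for large $\sigma$. This quantity is at most $2\operatorname{dist}(Q)$.

(iii) On some interval, $g$ is bounded below by a constant $2c_1>0$. By (17), for large $\sigma$ we have $Q''\ge c_1/\sigma$ on an interval whose length is proportional to $\sigma$. That interval contains $[\alpha+j,\alpha+j+1]$ for some integer $j$, and $\tilde Q_\alpha$ is affine there. Comparing the midpoint with the endpoints gives $\|Q-\tilde Q_\alpha\|_\infty\ge c_1/(16\sigma)$. □

Together, Corollary 1(iv) and Theorem 2(i) show that $\operatorname{dist}(Q)$ has exact order $\sigma^{-\nu}$ for the spectra (16) in this model. The distribution of $h$ is the same for every $\nu$, so the change of order is due to the risk measure alone.

### 4.2 Irrational costs

Recall that $\theta$ is a *Liouville number* if for every $j$ there are integers $k\ge2$ and $l$ with $0<|k\theta-l|\le k^{-j}$.

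**Proposition 2** *There is a model that satisfies all of Assumption 1 except rationality of the costs, with $\phi(p)=2p$ and $h=\sigma h_0-(\frac12,\frac12)$, such that $V_r(f_0)<\infty$ for all $r$ and*

$$
\limsup_{\sigma\to\infty}\ \sigma^{1+\delta}\operatorname{dist}(Q)=+\infty\qquad\text{for every }\delta>0.
$$

**Proof** Let $m=2$, and consider the second-stage problem of minimizing $q_1y_1+q_2y_2$ over integers $y_i\ge b_i$. Splitting the variables and adding continuous slacks puts it in the required form. Its value is $q_1\lceil b_1\rceil+q_2\lceil b_2\rceil$ for $q_1,q_2\ge0$. Let $\theta\in(0,1)$ be a Liouville number, let $(q_1,q_2)$ equal $(1,0)$ or $(0,\theta)$ with equal probabilities, and let $Tx=(\theta x,x)$ for $x\in\mathbb R$.

Let the components of $h_0$ be independent, with pdf proportional to $(\sin(t/4)/t)^4$. This pdf has a finite mean and integrable derivatives of all orders. Its characteristic function $\chi_0$ is even, non-negative and supported on $[-1,1]$. For $\sigma\ge1$, put

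$$
\chi(\omega):=\chi_0(\sigma\omega)\frac{\sin(\omega/2)}{\omega/2}.
$$

This function is even, non-negative and supported on $[-1/\sigma,1/\sigma]$. The probability $\mathbb P\{\lceil h_1-y\rceil=j\}$ is the value at $j+y$ of the density with characteristic function $\chi$. Poisson summation therefore gives

$$
\mathbb E\big[e^{i\omega\lceil h_1-y\rceil}\big]=\sum_{k\in\mathbb Z}\chi(\omega-2\pi k)\,e^{-i(\omega-2\pi k)y}. \tag{18}
$$

For each $\omega$, at most one term is non-zero. Hence $\lceil h_1-y\rceil$ has mean $-y$, and the law of the difference of two independent copies does not depend on $y$.

For $\phi(p)=2p$ we have $\rho(Z)=\mathbb E[Z]+\frac12\mathbb E|Z-Z'|$, where $Z'$ is an independent copy of $Z$. Conditioning on the two scenarios gives

$$
Q(x)=\text{const}-\theta x+\tfrac14J(x),\qquad J(x):=\mathbb E\big|\lceil h_1-\theta x\rceil-\theta\lceil h_2-x\rceil\big| .
$$

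The function $J$ is bounded, and a bounded convex function on $\mathbb R$ is constant. So $\operatorname{dist}(Q)\ge(J(x)-J(0))/8$ for every $x$. By (18) and the identity $\pi|y|=\int(1-\cos\omega y)\,\omega^{-2}d\omega$,

$$
J(x)-J(0)=\frac1\pi\sum_{(k,l)\ne(0,0)}\big(1-\cos(2\pi(k\theta-l)x)\big)\int\frac{\chi(\omega-2\pi k)\,\chi(\theta\omega-2\pi l)}{\omega^2}\,d\omega .
$$

All terms in this sum are non-negative.

Choose $c_0\in(0,1)$, independent of $\sigma$, such that $\chi(\omega)\ge\frac12$ for $|\omega|\le c_0/\sigma$. For large $j$, take $k\ge2$ and $l$ with $0<\eta:=|k\theta-l|\le k^{-j}$. Set $\sigma:=c_0/(4\pi\eta)$ and $x:=1/(2\eta)$. If $|\omega-2\pi k|\le c_0/(2\sigma)$, then $|\theta\omega-2\pi l|\le c_0/\sigma$ and $0<\omega\le7k$. The term $(k,l)$ alone thus gives

$$
J(x)-J(0)\ge\frac{c_0}{98\pi k^2\sigma}.
$$

As $j\to\infty$, we have $\sigma\to\infty$, while $k^2\le(4\pi\sigma/c_0)^{2/j}$. The claim follows. □

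This model satisfies all assumptions of [1]. Under those assumptions alone, smoothness of the density and the spectrum therefore cannot guarantee any exponent above one.

## 5 Conclusion

For MIR models with rational costs and finitely many values of $(q,T)$, we have derived an error bound that depends on the shape of the risk spectrum. For sufficiently smooth densities, its order ranges from $\sigma^{-1}$ for CVaR to $\sigma^{-3}$ for smooth spectra. Every order in this range is sharp for some spectrum, and the restriction on the costs cannot simply be dropped.

Two questions remain open. The first is whether finite support of $T$ can be removed for spectra other than those in Proposition 1. The second is computational. The set $\mathcal D$ and the constant $C$ come from repeated elimination and may be very large, and a cut requires evaluations of the mixed-integer recourse function. We do not know whether cuts as cheap as those used in [1, 4] can attain the same orders.
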